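# Long Delays and Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Members of a group often decide whether to cooperate on the basis of old information. We study the stochastic model of Huberman and Glance for large groups and long delays, with the agents' noisy response held fixed. When the response is increasing and bistable we prove that, except in a tie, a race between two fronts decides which equilibrium prevails. The winner emerges from any initial history and persists for a time exponential in the *product* of group size and delay. For arbitrary continuous responses we give sufficient conditions for cooperation to persist in the same way. In particular, there are bandwagon groups and opportunistic groups that defect when promptly informed and cooperate when their information is very old.

## 1. Introduction

A group facing a social dilemma can have several equilibria, and chance events carry it from one to another. To predict whether it will cooperate, one must know which equilibrium it occupies most of the time and how long it stays there.

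Huberman and Glance [1] posed these questions for $n$ agents who see the level of cooperation after a delay $\tau$. In the absence of delay, they used an optimality function $\Omega$ [2] to predict the prevailing equilibrium, with crossover times exponential in $n$. They treated delays by stability analysis and simulation. They concluded that delay does not affect the asymptotic behavior of agents with bandwagon beliefs, and that it rules out sustained cooperation among opportunists. Their theory of fluctuations did not cover delayed information.

This paper supplies such a theory for long delays, and shows that neither conclusion holds in general. The mechanism is that a short spell of cooperation is observed one delay later and produces an echo. If each echo is longer than the last, one chance spell eventually fills the group's whole memory. Undoing it then takes a number of unlikely events proportional to $\tau$.

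We hold the agents' response fixed and let $n$ and $\tau$ be large, with no relation between them. There are three results.

First, for an increasing bistable response, the prevailing equilibrium is determined, except in a tie, by the lags of the fronts that open and close a spell. With high probability it is established within a time $C\tau^2+e^{Cn}$ and then lasts for a time $e^{cn\tau}$. Thus the delay multiplies the exponent in the lifetime of the winner, and not that of the loser.

Second, for any continuous response we give two explicit conditions under which a level of cooperation is sustained on these time scales. One of them is the $\Omega$ criterion, corrected for the skewness of the delay. Neither requires a stable cooperative fixed point.

Third, delay can reverse the long-run outcome in favor of cooperation. We prove this at low uncertainty for a bandwagon group and for an opportunistic group, both with quadratic expectation functions of the form used in [1].

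Section 2 reviews earlier work and defines the model. Section 3 states the general theorems and Section 4 proves them. Section 5 applies them to the two classes of beliefs.

## 2. Social Dilemmas with Delays

Equilibrium selection by noise has been studied at length for promptly informed populations [3, 4], where the outcome depends on how mistakes are modelled [5]. When agents interact locally, an action can instead spread by contagion [6, 7], which lessens this dependence [8]. Pęski [9] showed that, on suitable lattices, contagion singles out the minimizer of an integral equivalent to $\Omega$. A similar rule governs spatially coupled codes [10]. Our group has no spatial structure, and its contagion takes place in time.

Delay is known to change the stochastically stable state in certain discrete-time games [11]. For noisy bistable systems, its effect on residence times has been studied through simulations and reduced models [12, 13]. The work closest to ours is that of Giacomelli, Marino, Zaks and Yanchuk [14]. They view a long delay as a spatial dimension, and describe fronts, critical nuclei and the victory of a stronger phase. That physical picture is theirs. The deterministic fronts are treated rigorously in [15], and [16] develops a physical theory of front-controlled nucleation in space. What we add is a theorem on the long-run behavior of the stochastic system, uniform in group size and delay. We know of no earlier result of this kind.

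Several of our tools are borrowed. Lemma 1 adapts Weinberger's iteration [17]. The symmetrization in Theorem 2(ii) is used for symmetric kernels in [9]. The front arguments follow ideas in [18, 19]. Comparison with oriented percolation [20] and contour counting [21] are standard in the plane; here they must be carried out on a helix.

### *The model*

Each of $n$ agents either cooperates or defects, and $f(t)$ is the fraction cooperating. Agents reevaluate at the times of independent Poisson processes of rate one. An agent reevaluating at time $t$ draws an independent extra delay $D$ and cooperates with probability $\rho(f(t-\tau-D))$.

The *response* $\rho:[0,1]\to(0,1)$ is continuous. The law $\nu$ of $D$ has bounded support in $[0,\infty)$, containing $0$. The initial history of $f$ on $(-\infty,0]$ is arbitrary. In [1], $D=0$ and

$$\rho(f)=\Phi\left(\frac{E(f)-E_{crit}}{\sigma}\right),\tag{1}$$

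where $\Phi$ is the normal distribution function, $E$ is the expectation function and $\sigma$ measures uncertainty. We absorb into $E$ their affine correction for misperceived actions. We hold $\rho$ fixed as $n$ grows, which in [1] amounts to fixing $\sigma$ and letting the horizon grow linearly with $n$.

A reevaluating agent thus cooperates with probability

$$p(t)=\int\rho(f(t-\tau-r))\,\nu(dr).$$

Let $K$ be the sum of $D$ and an independent exponential variable of mean one. Write $k$ for its density and $F$ for its distribution function. Then $0<k\le1$ on $(0,\infty)$, and the mean-field equation $f'=p-f$ has the integral form

$$f(t)=\int k(r)\,\rho(f(t-\tau-r))\,dr.\tag{2}$$

Exchanging the two actions replaces $\rho$ by its *mirror* $\rho^*(x)=1-\rho(1-x)$.

## 3. Selection and Persistence

We call a level $h$ **sustained** if for every $\varepsilon>0$ there are positive constants $c,C,n_0,\tau_0$, depending only on $\rho,\nu,h,\varepsilon$, with the following property. For all $n\ge n_0$ and $\tau\ge\tau_0$, every initial history, and every $T\ge C\tau^2+e^{Cn}$:

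- **(a)** The probability that $f(T)<h-\varepsilon$ is at most $e^{-cn}$.
- **(b)** With probability at least $1-e^{-cn}$, in *every* window $[t,t+\tau]$ with $T\le t\le T+e^{cn\tau}$, the time spent with $f<h-\varepsilon$ is at most $\varepsilon\tau$.

We call $h$ **selected** if the same holds with $|f-h|>\varepsilon$ in place of $f<h-\varepsilon$. Equivalently, $\rho$ sustains $h$ and $\rho^*$ sustains $1-h$.

### *The race between fronts*

Call $\rho$ *bistable* if it is $C^1$ and strictly increasing, has exactly three fixed points $a<\theta<b$, and satisfies $\rho'(a),\rho'(b)<1$. A *front with lag* $\ell$ is a monotone solution of

$$\phi(s)=\int k(r)\,\rho(\phi(s+\ell-r))\,dr\tag{3}$$

that rises from $a$ to $b$ or falls from $b$ to $a$. Comparison with Eq. 2 shows that such a profile recurs after a time $\tau+\ell$.

**Theorem 1.** *Let $\rho$ be bistable. Rising and falling fronts exist, and their lags $\ell_\uparrow$ and $\ell_\downarrow$ are unique. If $\ell_\uparrow<\ell_\downarrow$ then $b$ is selected, and if $\ell_\uparrow>\ell_\downarrow$ then $a$ is selected. In Eq. 1, any interval of values of $E_{crit}$ on which $\rho$ is bistable contains at most one tie.*

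### *Arbitrary beliefs*

For a general response, put $M=\max\rho$ and define

$$g(x)=\min\{\rho(y):\min(x,M)\le y\le M\},\qquad \Omega(x)=\int_0^x(y-g(y))\,dy.$$

The function $g$ is continuous, positive and nondecreasing. If $\rho$ is nondecreasing, then on $[0,M]$ we have $g=\rho$, and $\Omega$ is the optimality function of [1]. We measure the skewness of $K$ by

$$\kappa=\min_\ell\ \sup_{z\ge0}\,|F(\ell+z)+F(\ell-z)-1|.\tag{4}$$

**Theorem 2.** *Let $\rho:[0,1]\to(0,1)$ be continuous. A level $h$ is sustained if either of the following holds.*

*(i) $g(x)\ge h>2x$ for some $x$.*

*(ii) $g$ has finitely many fixed points, $h$ is one of them, and every fixed point $x<h$ satisfies*

$$\Omega(x)-\Omega(h)>\frac\kappa2\,(h-x)^2.\tag{5}$$

*Moreover, $\kappa\le1/3$ always, $\kappa\le3-2\sqrt2$ if $D=0$, and $\kappa\le2/d$ if $D$ is uniform on $[0,d]$.*

Suppose $\rho$ is nondecreasing with finitely many fixed points. Applying (ii) to $\rho$ and to its mirror shows that a fixed point $h$ is selected whenever Eq. 5 holds at all the other fixed points. In particular, a unique global minimizer of $\Omega$ is selected when the extra delays are spread uniformly over a wide enough interval.

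## 4. Theory

Both theorems are proved by finding a spell of cooperation that reproduces itself with something to spare. A **seed of height** $h<M$ is a measurable function $\psi:[0,L]\to[0,h]$, equal to $h$ on some unit interval, such that for some $\ell\in\mathbb R$ and $\eta>0$,

$$W(s):=\int_0^L k(s+\ell-y)\,g(\psi(y))\,dy\ \ge\ \psi(s)+\eta\quad\text{wherever }\psi(s)>0.\tag{6}$$

This condition involves neither $n$ nor $\tau$.

**Proposition 1.** *If a seed of height $h$ exists, then $h$ is sustained.*

We first deduce the theorems from this proposition, and then prove it. Note that a limit of sustained levels is sustained.

### *Dynamics*

Write $Q_\ell u(s)=\int k(r)\,g(u(s+\ell-r))\,dr$. This operator preserves order, and $Q_\ell u$ is continuous. We also use it with the reflected density $\check k(r)=k(-r)$.

Suppose $g(h)>h$. A *stall* of height $h$ for $(k,\ell)$ is a nondecreasing function $u:\mathbb R\to[0,h]$ with

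$$u=h\ \text{ on }[0,\infty),\qquad u=Q_\ell u\ \text{ on }(-\infty,0).$$

Its limit $u(-\infty)$ is a fixed point of $g$, and is therefore smaller than $h$.

**Lemma 1.** *Let $g(h)>h$. If neither $(k,\ell)$ nor $(\check k,-\ell)$ has a stall of height $h$, then a seed of height $h$ exists.*

*Proof.* For $\eta\ge0$ put $u_0=h\mathbf 1_{[0,\infty)}$. Let $u_{i+1}$ equal $h$ on $[0,\infty)$, equal $\min\{h,(Q_\ell u_i-\eta)_+\}$ on $[-i-1,0)$, and vanish elsewhere. By induction, $u_i(s)$ is nondecreasing in both $i$ and $s$.

For $\eta=0$, the limit $u$ satisfies $u=\min(h,Q_\ell u)$ on $(-\infty,0)$. It would be a stall if $Q_\ell u(0)\le h$. Hence $Q_\ell u_m(0)>h$ for some $m$. Since $u_m$ is continuous in $\eta$ in the supremum norm, we can fix $\eta>0$ with $Q_\ell u_m(0)\ge h+\eta$. Together with $u_m\le u_{m+1}$, this shows that $\psi_+=u_m$ satisfies

$$Q_\ell\psi_+\ge\psi_++\eta\quad\text{wherever }\psi_+>0.$$

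The reflected construction gives a nonincreasing $\psi_-$, equal to $h$ on $(-\infty,0]$, with the same inequality. Decreasing $\eta$ and increasing $m$ if necessary, we may assume that $\eta$ is common to both, that $\psi_+$ vanishes below $-m$, and that $\psi_-$ vanishes above $m$.

Put $\psi(s)=\min\{\psi_+(s+\Lambda),\psi_-(s-\Lambda)\}$ on $[-2\Lambda-m,\,2\Lambda+m]$. If $\psi(s)>0$, then $[s-\Lambda,s+\Lambda]$ lies in this interval, and $\psi$ agrees throughout it with one of the two translates. The inequality therefore loses at most $P(|K-\ell|>\Lambda)$. For large $\Lambda$ this is less than $\eta/2$, and a translate of $\psi$ is a seed. ∎

*Proof of Theorem 2(i).* Take $h'\in(x,h)$, so that $g(h')>h'$, and let $\ell$ be the median of $K$. Suppose $u$ is a stall of height $h'$. Since $g$ has no fixed point in $[x,h']$, we have $u(-\infty)<x$. Thus $s_*=\inf\{s:u(s)\ge x\}$ lies in $(-\infty,0]$.

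By continuity from the left, $Q_\ell u(s_*)\le x$. But $g(u)\ge h$ to the right of $s_*$, so $Q_\ell u(s_*)\ge h/2>x$, a contradiction. The same argument applies to $(\check k,-\ell)$. Now use Lemma 1 and Proposition 1, and let $h'\uparrow h$. ∎

*Proof of Theorem 2(ii).* We have $g(h')>h'$ for $h'$ just below $h$. This follows from Eq. 5 at the largest fixed point below $h$, or from $g(0)>0$ if there is none.

Let $\ell$ attain the minimum in Eq. 4, and suppose $u$ is a stall of height $h'$. Put $x=u(-\infty)$, $v=g(u)$ and $w=Q_\ell u$. The measure $dv$ has mass $g(h')-x$, and $w(s)=x+\int F(\ell+s-y)\,dv(y)$. Symmetrizing in $s$ and $y$ gives

$$\int(w-x)\,dv=\frac12\iint\big[F(\ell+s-y)+F(\ell+y-s)\big]\,dv(s)\,dv(y)\ \ge\ \frac{1-\kappa}2\,(g(h')-x)^2.$$

On the other hand, $v=g(w)$ on $(-\infty,0)$, and $v$ jumps at $0$ from $g(w(0))$ to its final value $g(h')$. Therefore

$$\int(w-x)\,dv\le\int_x^{h'}(y-x)\,dg(y).$$

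If stalls existed for a sequence $h'\uparrow h$, we could take them all with the same fixed point $x<h$. Passing to the limit and integrating by parts would give

$$\frac{1-\kappa}2\,(h-x)^2\le\int_x^h(y-x)\,dg(y)=\frac{(h-x)^2}2+\Omega(h)-\Omega(x),$$

contrary to Eq. 5. The supremum in Eq. 4 is the same for $(\check k,-\ell)$, so that pair has no stalls near $h$ either. Lemma 1 and Proposition 1 apply.

It remains to bound $\kappa$. Write $S(z)=F(\ell+z)+F(\ell-z)-1$.

If $D=0$, then $S(z)=1-2e^{-\ell}\cosh z$ for $z\le\ell$ and $S(z)=-e^{-\ell-z}$ for $z\ge\ell$. Taking $e^{-\ell}=\sqrt2-1$ gives $|S|\le3-2\sqrt2$. If $D$ is uniform on $[0,d]$, then $F$ is within $1/d$ of the distribution function of $D$, and $\ell=d/2$ gives $|S|\le2/d$.

In general, choose $\ell$ by continuity so that $\sup S=-\inf S=:\beta$. If $\beta>0$, then $S(z)=\beta$ and $S(z')=-\beta$ for some $z,z'\ge0$, because $S$ vanishes at infinity. When $z<z'$ we get $1+\beta\le2F(\ell+z')\le2(1-\beta)$. When $z>z'$ we get $2\beta\le2F(\ell-z)\le1-\beta$. Either way $\beta\le1/3$. ∎

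### *Fronts*

*Proof of Theorem 1.* Here $\rho(x)<x$ on $(a,\theta)$, $\rho(x)>x$ on $(\theta,b)$, and $g=\rho$ on $[0,b]$. Falling fronts of $\rho$ correspond to rising fronts of $\rho^*$ with the same lag. So it suffices to prove existence and uniqueness for rising fronts.

**Existence.** Consider the nondecreasing functions $v$ equal to $a$ on $(-\infty,-m)$ and to $b$ on $[m,\infty)$. They form a compact convex subset of $L^1(-m,m)$. The convolution $k*v$ is strictly increasing wherever it exceeds $a$. Hence $k*v(\ell)=\theta$ for a unique $\ell$, which depends continuously on $v$.

Map $v$ to the member of this set that equals $\rho(k*v(\cdot+\ell))$ on $[-m,m)$. Schauder's theorem gives a fixed point $v_m$, with lag $\ell_m$. The function $w_m=k*v_m(\cdot+\ell_m)$ is $1$-Lipschitz, $w_m(0)=\theta$, and

$$v_m\ge\rho(w_m)\ge w_m\ \text{ on }[0,\infty),\qquad v_m\le\rho(w_m)\le w_m\ \text{ on }(-\infty,0].\tag{7}$$

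Fix $\beta_-\in(a,\theta)$ and $\beta_+\in(\theta,b)$, and define $s_m^\pm$ by $w_m(s_m^\pm)=\beta_\pm$. Monotonicity of $v_m$ and Eq. 7 give

$$\beta_+\ge\rho(\beta_+)F(\ell_m),\qquad \beta_-\le F(\ell_m)+\rho(\beta_-).$$

So $F(\ell_m)$ stays away from $0$ and $1$, and along a subsequence $\ell_m\to\ell\in(0,\infty)$.

Suppose $s_m^+\to\infty$ along this subsequence. Translating by $s_m^+$ and using Helly's theorem, we obtain monotone limits $v,w$ with $w=k*v(\cdot+\ell)$. By Eq. 7, $v\ge w$ everywhere, strictly near $0$. Fubini's theorem gives

$$\int(w-v)\,ds=\big(v(\infty)-v(-\infty)\big)(\ell-\mathbb EK),$$

so $\ell<\mathbb EK$. In the same way, $s_m^-\to-\infty$ would imply $\ell>\mathbb EK$. Hence one of $s_m^\pm$ is bounded along a further subsequence. A locally uniform limit $\phi$ of $w_m$ is then a nonconstant nondecreasing solution of Eq. 3 with $\phi(0)=\theta$.

Let $y_0=\inf\{s:\phi(s)>\phi(-\infty)\}$. Since $k>0$ on $(0,\infty)$, Eq. 3 makes $\phi$ strictly increasing on $(y_0-\ell,\infty)$. As $\ell>0$, this forces $y_0=-\infty$. The limits of $\phi$ are therefore fixed points on either side of $\theta$, so $\phi$ is a front. Every front has positive lag, since a lag $\ell\le0$ would give $\phi\le\rho(\phi)$ everywhere. The same argument thus shows that every front is strictly monotone.

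**A comparison.** Let $\phi$ be a rising front with lag $\ell_\uparrow$, and let $\ell=\ell_\uparrow+2\omega$ with $\omega>0$. For all small $\delta>0$ and all $s$,

$$\rho(\phi(s+\omega)-\delta)\ge\rho(\phi(s))-\delta.$$

For large $|s|$ this holds because $\rho'\le1$ near $a$ and $b$. On the remaining compact set it holds because $\phi(s+\omega)-\phi(s)\ge\delta$. Integrating against $k$ gives

$$Q_\ell[\phi-\delta](s)\ge\phi(s+\omega)-\delta.\tag{8}$$

A rising front with lag $\ell$ would lie above a translate of $\phi-\delta$. Iterating Eq. 8, it would be at least $b-\delta$ everywhere, which is absurd. Hence $\ell_\uparrow$ is unique.

**Selection.** Suppose $\ell_\uparrow<\ell<\ell_\downarrow$, and put $h=b-\delta$ with $\delta$ small. A stall $u$ of height $h$ for $(k,\ell)$ is at least $a$, so it lies above a translate of $\phi-\delta$. It then also lies above that translate moved left by $\omega$. On $(-\infty,0)$ this follows from Eq. 8, and on $[0,\infty)$ it is trivial. Iteration gives $u\equiv h$, contradicting $u(-\infty)<h$.

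A falling front reflected in time is a rising front for $\check k$, with lag $-\ell_\downarrow<-\ell$. So the same argument excludes stalls for $(\check k,-\ell)$. By Lemma 1 and Proposition 1, $b$ is sustained. Also $1-b$ is the least fixed point of $\rho^*$, so $\rho^*$ sustains it by Theorem 2(ii). Thus $b$ is selected. The case $\ell_\uparrow>\ell_\downarrow$ is the mirror image.

**Ties.** Lowering $E_{crit}$ slightly gives a response $\tilde\rho\ge\rho+\omega$ for some $\omega>0$, whose outer fixed points satisfy $a<\tilde a<b<\tilde b$. Its rising front $\tilde\phi$ lies above a translate of $\phi$. If $\tilde\ell_\uparrow\ge\ell_\uparrow$, the operator in Eq. 3 for $(\tilde\rho,\tilde\ell_\uparrow)$ maps $\phi$ to at least $\phi+\omega$. This is at least $\phi(\cdot+\omega)$, as $\phi$ is $1$-Lipschitz. Iteration gives $\tilde\phi\ge b$, contradicting $\tilde a<b$.

Hence $\tilde\ell_\uparrow<\ell_\uparrow$, and by symmetry $\tilde\ell_\downarrow>\ell_\downarrow$. So $\ell_\uparrow-\ell_\downarrow$ is strictly increasing in $E_{crit}$. ∎

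### *Fluctuations*

*Proof of Proposition 1.* Fix a seed and $\varepsilon\in(0,1)$. All constants below are independent of $n$, $\tau$ and the history, and $n$ and $\tau$ are taken large.

**Step 1. Quiet intervals.** The process

$$Z(t)=f(t)-f(0)-\int_0^t(p-f)\,ds$$

is a martingale with jumps $\pm1/n$, occurring at total rate at most $n$. For $\delta\le1$, the bound $e^x-1-x\le x^2$ on $[-1,1]$ shows that $\exp(\pm n\delta Z(t)/2-n\delta^2t/4)$ are supermartingales.

For an integer $i\ge0$, call $[i,i+1]$ *quiet* if $|Z(t)-Z(i)|\le\delta$ throughout it. The maximal inequality gives

$$P\big([i,i+1]\text{ is not quiet}\mid\text{the past up to }i\big)\le2e^{-n\delta^2/4}.\tag{9}$$

For $t\ge R$, variation of constants gives

$$f(t)=e^{-R}f(t-R)+\int_{t-R}^te^{s-t}p(s)\,ds+\int_{t-R}^te^{s-t}\,dZ(s).\tag{10}$$

Suppose all the unit intervals meeting $[t-R,t]$ are quiet. Integration by parts bounds the last term by $4(R+2)\delta$, and so

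$$\Big|f(t)-\int k(r)\rho(f(t-\tau-r))\,dr\Big|\le\zeta:=e^{-R}+4(R+2)\delta.\tag{11}$$

Choose $R$, and then $\delta$, so that $\zeta\le\eta/3$ and $\rho$ varies by at most $\eta/3$ over distances up to $\zeta$. Since $W$ is uniformly continuous, we can also choose $\gamma\in(0,1]$ so that $W$ varies by at most $\eta/3$ over distances up to $\gamma$.

**Step 2. Echoes.** Call a time $t$ *good* if $\psi(s)\le f(t+s)\le M+\zeta$ for all $s\in[0,L]$. In that case $\rho(f(t+s))\ge g(\psi(s))-\eta/3$.

Suppose that $t$ is good, that $t'=t+\tau+\ell+\xi$ with $|\xi|\le\gamma$, and that all unit intervals meeting $[t'-R,t'+L]$ are quiet. By Eq. 11,

$$W(s+\xi)-\eta/3-\zeta\ \le\ f(t'+s)\ \le\ M+\zeta\qquad(0\le s\le L).$$

Together with Eq. 6, this shows that $t'$ is good.

Until Step 6, we fix $t_0\ge0$ and condition on a past up to $t_0+L$ in which $t_0$ is good. *Site* $j\ge0$ stands for the time $t_j=t_0+\gamma j$, and is *bad* if $t_j$ is not good. Put $N=\lfloor(\tau+\ell)/\gamma\rfloor$.

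Sites $1,\dots,N$, about which we assume nothing, are called *free*. A site $j>N$ is *closed* if some unit interval meeting $[t_j-R,t_j+L]$ is not quiet. We have shown:

> If $j>N$ is bad and not closed, then $j-N-1$ and $j-N$ are both bad.

Whether a site is closed depends on a bounded number of unit intervals, all later than $t_0+L$. Sites more than a fixed distance apart use different intervals. Any finite set of sites contains a fixed fraction of mutually distant ones. Successive conditioning in Eq. 9 therefore gives a constant $c_1>0$ such that, with $\lambda=e^{-c_1n}\le1/4$,

$$P(\text{all sites of }I\text{ are closed})\le(\lambda/3)^{5|I|}\tag{12}$$

for every finite set $I$ of sites greater than $N$.

**Step 3. Contours.** Consider walks on the integers with three kinds of step. We *lift* each walk to the plane as follows.

| Step | On the integers | In the plane |
|---|---|---|
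| crossing of site $j$ | $j\to j+1$ | $(1,0)$ |
| backward | $j\to j-N-1$ | $(-1,-1)$ |
| forward | $j\to j+N$ | $(0,1)$ |

A planar displacement $(x,y)$ moves the walk by $x+Ny$. Thus a walk from $i$ to $i'$ with $A$ crossings, $B$ backward steps and $B'$ forward steps satisfies

$$A-B=i'-i+N(B-B').\tag{13}$$

For every bad $j$ there is a walk from $j$ to $j+1$ that stays in $[1,j+1]$, has planar displacement $(1,0)$, and crosses only free or closed sites. We prove this by induction, recalling that site $0$ is good. If $j$ is free or closed, cross it. Otherwise step backward, follow the walks of the bad sites $j-N-1$ and $j-N$, and step forward.

Erase the loops of the lifted walk, and call the result the *contour* of $j$. It has $A=B+1$ and $B=B'$.

A *chain* is a nonempty walk whose lift is self-avoiding, which crosses only closed sites, and in which at least a fifth of the steps are crossings. A chain of length $r\le N$ crosses distinct sites, because two different lifts of one integer are at horizontal distance at least $N$. There are $3^r$ sequences of steps, so Eq. 12 gives

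$$P(\text{a chain of length }r\text{ starts at }j)\le\lambda^r\qquad(r\le N).\tag{14}$$

Put $J=\lfloor\lambda^{-\varepsilon N/40}\rfloor$. Let $G$ be the event that

- no chain of length between $N/3$ and $N$ starts in $[1,J+1]$, and
- no chain of any length $r\le N$ starts in $[N+1-r,N+1]$.

By Eq. 14,

$$P(G^c)\le2(J+1)\lambda^{N/3}+\sum_{r\ge1}(r+1)\lambda^r\le8\lambda.$$

A chain of length at least $N$ can be cut into pieces of length between $N/3$ and $N$, and one of these is a chain. So on $G$ every chain inside $[1,J+1]$ is shorter than $N$.

**Step 4. The free sites are forgotten.** We claim that on $G$ the contour of a bad site $j\in[4N^2,J]$ crosses no free site. Suppose otherwise, and remove its free crossings. This leaves two outer pieces and possibly some inner ones.

An inner piece runs from some $i\in[2,N+1]$ to some $i'\in[1,N]$. If it had $B>B'$, Eq. 13 would give $A-B\ge N+1-i\ge0$. It would then be a chain of length at least $N+1-i$, which $G$ excludes. So every inner piece has $B\le B'$.

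The whole middle section, from the first free crossing through the last, therefore has $B\le B'$. Its endpoints lie in $[1,N+1]$, so Eq. 13 gives $A-B\le N$ for it. Subtracting from the totals for the contour, the two outer pieces together have $B\ge B'$ and $A\ge B-N$.

The first outer piece descends from $j\ge4N^2$ to $[1,N]$, so $B\ge2N$. Hence $A\ge B/2\ge B'/2$, and at least a fifth of the outer steps are crossings. One of the two outer pieces is thus a chain. But each has at least $N$ steps, which contradicts $G$ and proves the claim.

On $G$, then, the contour of a bad $j\in[4N^2,J]$ is itself a chain, of some length $r_j<N$. By Eq. 14,

$$P(j\text{ is bad})\le10\lambda\qquad(4N^2\le j\le J).\tag{15}$$

**Step 5. Bad sites are sparse.** Suppose $G$ holds and a given block of $N$ consecutive sites in $[4N^2,J]$ has at least $\varepsilon N$ bad sites. Modulo $N$, the contour of a bad site $j$ stays in the arc of radius $r_j$ about $j$.

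Choose disjoint arcs greedily, in order of decreasing radius. After their radii are doubled, the chosen arcs cover all the bad sites of the block. So the chosen radii satisfy $\sum(4r_j+1)\ge\varepsilon N$, and hence $\sum r_j\ge\varepsilon N/5$.

The chosen chains cross disjoint sets of sites. Sum Eq. 12 over their starting points, lengths and sequences of steps, using $\lambda^{\sum r_j}\le\lambda^{\varepsilon N/10}\prod\lambda^{r_j/2}$. The event has probability at most

$$\lambda^{\varepsilon N/10}\Big(1+\sum_{r\ge1}\lambda^{r/2}\Big)^N\le2^N\lambda^{\varepsilon N/10}\le\lambda^{\varepsilon N/20}.$$

There are at most $J$ blocks. So with probability at least $1-9\lambda$, every block in $[4N^2,J]$ has fewer than $\varepsilon N$ bad sites.

**Step 6. The first spell.** Let $\rho_0=\min_x\min\{\rho(x),1-\rho(x)\}$. Choose a number of cooperators whose fraction lies in $[h,M]$. In a *trial* of duration $L+1$ we ask that

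- each agent reevaluate exactly once in the first unit of time, making prescribed choices that produce this fraction, and
- nobody reevaluate during the remainder.

Whatever the past, a trial succeeds with probability at least $(\rho_0e^{-L-1})^n$. A success produces a good time.

Take $C$ large. Given $T\ge C\tau^2+e^{Cn}$, fill $[T-C\tau^2-e^{Cn},\,T-C\tau^2]$ with consecutive trials. One succeeds with probability at least $1-e^{-n}$. Condition on the first success, and let $t_0$ be the good time it produces.

Say $\psi=h$ on $[s_0,s_0+1]$. A good site $j$ guarantees $f\ge h$ on the tile $[t_j+s_0,\,t_{j+1}+s_0)$. Now $N$ is of order $\tau$ and $\log J$ is of order $n\tau$. So for $C$ large, $c$ small, and then $\tau_0$ large, the tiles meeting $[T,\,T+e^{cn\tau}+\tau]$ have indices in $[4N^2,J-2N]$.

Eq. 15 now gives property (a). A window of length $\tau$ is covered by the tiles of two blocks, so Step 5 bounds the time in it with $f<h$ by $2\varepsilon N\gamma\le4\varepsilon\tau$. Since $\varepsilon$ was arbitrary, this gives (b). ∎

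### *Time scales*

Both exponents in the definition of a sustained level have the right order.

From any history, the probability that everyone defects within one unit of time, and nobody then reevaluates for a time $\tau$, is at least $(\rho_0e^{-\tau-1})^n$. The mean wait for a whole window of complete defection is therefore $e^{O(n\tau)}$.

Next, start a bistable group from the history $f\equiv0$. Fix $x\in(a,\theta)$, and choose $R$ and $\delta$ so that $\rho(x)+\zeta<x$. By Eq. 10, started at time $0$ when $t<R$, the level $f$ cannot exceed $x$ while all unit intervals are quiet. By Eq. 9, with high probability this remains so for a time exponential in $n$.

## 5. Bandwagon and Opportunistic Groups

We now compare long delays with none, for the response in Eq. 1. When $\tau=0$ and $D=0$, the number of cooperators is a birth and death chain. As is standard [4], detailed balance gives its stationary law:

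$$\frac{\pi_j}{\pi_0}=\binom nj\prod_{i<j}\frac{\rho(i/n)}{1-\rho((i+1)/n)}.$$

As $n\to\infty$, this law concentrates on the minimizers of

$$V(x)=x\log x+(1-x)\log(1-x)-\int_0^x\log\frac{\rho(y)}{1-\rho(y)}\,dy.$$

Thus it is $V$, rather than $\Omega$, that governs a promptly informed group. Since $\log[\Phi(z)/\Phi(-z)]=z|z|/2+O(\log(2+|z|))$, as $\sigma\to0$ the function $2\sigma^2V$ converges uniformly to

$$U(x)=\int_0^x(E_{crit}-E(y))\,|E_{crit}-E(y)|\,dy.\tag{16}$$

If $E_{crit}$ depends on $\sigma$, its limit is meant here. Suppose $U>0$ on $(0,1]$. Then the stationary law concentrates at $f=0$ as $n\to\infty$ and then $\sigma\to0$. When this concentration occurs we say that the group *defects when promptly informed*.

### *Bandwagon expectations*

**Theorem 3.** *Let $E$ be continuous and strictly increasing, and let $h<1$. If $E(1/2)>E_{crit}$, then $h$ is sustained for all small enough $\sigma$. If $E(1/2)<E_{crit}$, the same holds for the fraction defecting. The group with $E(f)=f(2-f)$ and $E_{crit}=0.64$ falls under the first case, yet defects when promptly informed.*

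*Proof.* In the first case choose $x<1/2$ with $E(x)>E_{crit}$. Then $g(x)\to1$ as $\sigma\to0$, and Theorem 2(i) applies. The second case is the mirror image.

In the example, $E(1/2)=0.75$. The function $U$ rises on $[0,2/5]$ and falls on $[2/5,1]$. With $y=3/5$,

$$U(1)=\frac15-\frac23y^2+y^4-\frac{16}{15}y^5=0.006656>0,$$

so $U>0$ on $(0,1]$. ∎

At low uncertainty and long delay, the whole expectation function thus matters only through the number $E(1/2)$. For linear $E$, Eq. 16 gives the same threshold, so the delay changes the lifetimes but not the winner. The mirror of our example, $E(f)=f^2$ with $E_{crit}=0.36$, cooperates when promptly informed and defects under long delays.

### *Opportunistic expectations*

The opportunists in Eq. 8 of [1] have $E(f)=mf(2f^{max}-f)$. We take $m=1$ and $f^{max}=7/10$.

**Theorem 4.** *Let $E(f)=f(7/5-f)$ and $E_{crit}=2/5-\sigma$. This group defects when promptly informed. For small $\sigma$, $D=0$ and large $\tau$, its only fixed point above $2/5$ is linearly unstable. Nevertheless, the level $0.84$ is sustained for every $\sigma>0$.*

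*Proof.* Here $\rho(f)=\Phi\big(1+(f-2/5)(1-f)/\sigma\big)$. On $[2/5,1]$ this is at least $\Phi(1)>0.84>2\cdot\frac25$. Theorem 2(i) gives the last claim.

The function $U(x)=\int_0^x(2/5-y)\,|2/5-y|\,(1-y)^2\,dy$ rises and then falls, and

$$U(1)\ge\frac{(3/5)^2(2/5)^3}3-\frac{(3/5)^5}{30}>0.$$

This gives the first claim.

A fixed point $b\ge2/5$ exceeds $0.84$. It is unique because $\rho$ decreases on $[7/10,1]$, and it tends to $1$ as $\sigma\to0$. Put $z=1+(b-2/5)(1-b)/\sigma$, so that $\Phi(z)=b$ and $z\to\infty$. The inequality $\Phi'(z)\ge z(1-\Phi(z))$ gives

$$-\rho'(b)\ge z(z-1)\,\frac{2b-7/5}{b-2/5}\to\infty.$$

The linearized equation is $x'(t)=-x(t)+\beta x(t-\tau)$ with $\beta=\rho'(b)$. For $\beta<-1$ it is unstable once $\tau>\arccos(1/\beta)/\sqrt{\beta^2-1}$ [22]. ∎

Most of these opportunists still contribute when they see universal cooperation. If almost none do, delay can be as destructive as [1] suggests. The following observation is in the spirit of [11].

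**Proposition 2.** *Let $D=0$, and fix $n$, $\tau>0$, $E$ and $E_{crit}$ with $E(0),E(1)<E_{crit}$. As $\sigma\to0$, the long-run fraction of time at which $f=0$ tends to one.*

*Proof.* Take five consecutive periods of length $\tau$, and ask that nobody reevaluate in the first, third and fifth. In the second, all agents observe the same value; ask that each reevaluate once and that all take the likelier action. In the fourth, they observe $0$ or $1$; ask that each reevaluate once and defect.

From any history this has probability at least $(\tau^2e^{-5\tau}/4)^n$. So the mean time to reach a whole window of defection is bounded independently of $\sigma$. The group then stays at $f=0$ for a mean time $1/(n\rho(0))$, which tends to infinity. The renewal theorem gives the claim. ∎

## 6. Conclusion

In a large group with a fixed noisy response, a long delay makes equilibrium selection a matter of contagion in time. For increasing bistable responses, the two front lags decide the outcome in every case but a tie, and the winner lasts for a time exponential in $n\tau$. The function $\Omega$ predicts the winner when its advantage exceeds an explicit skewness correction. Some groups cooperate only because their information is old, including some whose cooperative fixed point the delay has made unstable.

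The proof also bears on the design of organizations. Steps 2–5 show that, whenever a seed exists, one organized spell of cooperation converts the group with high probability within a time of order $\tau^2$. The length of that spell depends on neither the size of the group nor the delay.

The results have limits. We have not estimated $n_0$ or $\tau_0$, so they need not apply to groups as small as those simulated in [1]. For nonmonotone responses our conditions are only sufficient. In particular, they do not settle the behavior of the symmetric opportunists $E(f)=4f(1-f)$ as $\tau\to\infty$ at a fixed small uncertainty.
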